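\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm,enumerate,hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}

\title{Point counting on arbitrary varieties and canonical polyadic decomposition over finite fields of small characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a deterministic algorithm that counts the solutions of any $m$ polynomial equations of degree at most $d$ (where $d\ge2$) in $n$ variables over a field of size $q$ and characteristic $p$, and computes their zeta function, in time polynomial in $p$, $d^n$, $m$ and $\log q$. No smoothness is assumed.
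As a consequence, after polynomial-time preprocessing, the existence of a rank-$R$ canonical polyadic decomposition of a 3-dimensional tensor can be decided in $2^{O(R^2)}(p\log q)^{O(1)}$ time, and a decomposition can be found in $2^{O(R^2)}q^{O(1)}$ time.
\end{abstract}

\section{Introduction}
Let $\F$ be a field with $q=p^e$ elements, where $p$ is prime. A rank-$R$ canonical polyadic decomposition (CPD) of a tensor $\T\in\F^{n_0\times n_1\times n_2}$ is a solution $(A,B,C)$ over $\F$ of the cubic equations
\[\T_{i,j,k}=\sum_{0\le r<R}A_{r,i}B_{r,j}C_{r,k}.\]

Deciding whether one exists is NP-complete \cite{hastad}. Yang \cite{yang} showed that the problem is fixed-parameter tractable with respect to (w.r.t.) $R$ and $\F$: row reduction shrinks $\T$ to a core of side length at most $R$, which can be searched in $q^{O(R^2)}$ time. He asked how far this cost can be lowered.
Later searches \cite{yang2} and general-purpose solvers \cite{lokshtanov} improve the exponent but keep $q$ in the base. The solvers of \cite{huangwong} \cite{kayal} are polynomial in $\log q$ for a fixed number of variables, but their bounds are doubly exponential in that number. The bounds for CPD over general finite fields in \cite{bsv} \cite{bs} are likewise at least doubly exponential in $R$.

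Our objective is to take $q$ out of the base with an algorithm that is deterministic, single-exponential, and correct for every tensor. We cannot assume that the CPD equations define a smooth or irreducible variety, so we solve a more general problem: counting the points of an \textit{arbitrary} variety $V$. The counts over all extension fields are encoded by the zeta function
\[Z(V,T):=\exp\paren{\sum_{r\ge1}|V(\F_{q^r})|\,\frac{T^r}{r}},\]
which is a rational function \cite{dwork60}.

\begin{theorem}
\label{main}
Let $n,m\ge1$ and $d\ge2$. Given polynomials $f_0,\dots,f_{m-1}$ of degree $\le d$ in $n$ variables over $\F$, with common zero set $V$, both $|V(\F)|$ and $Z(V,T)$ can be computed deterministically in $(p\,d^n\,m\,e)^{O(1)}$ time. The exponent is an absolute constant.
\end{theorem}

\begin{theorem}
\label{cpd}
Whether a tensor $\T\in\F^{n_0\times n_1\times n_2}$ has a rank-$R$ CPD over $\F$ can be decided deterministically in $2^{O(R^2)}(p\log q)^{O(1)}+\poly(n_0,n_1,n_2,R,\log q)$ time. If it has one, such a CPD can be constructed deterministically in $2^{O(R^2)}q^{O(1)}+\poly(n_0,n_1,n_2,R,\log q)$ time.
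\end{theorem}

Table \ref{comparison} compares Theorem \ref{main} with earlier algorithms. Those that accept singular input have bounds containing $d^{O(n^2)}e^{O(n)}$; they were extended to many equations in \cite{crw}. Lauder's deformation method has an absolute exponent, but it needs smoothness. To our knowledge, no such bound was known without a smoothness or nondegeneracy hypothesis, even for one cubic equation over $\F_2$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Input & Time to compute $Z(V,T)$\\
\hline
Lauder and Wan \cite{lauderwan} & any hypersurface & $(p\,d^ne)^{O(n)}$\\
\hline
Harvey \cite{harvey} & any hypersurface & $p^{1/2+o(1)}(d^ne)^{O(n)}$\\
\hline
Lauder \cite{lauder-many} & smooth projective hypersurface, $p\nmid 2d$ & $(p\,d^ne)^{O(1)}$\\
\hline
Theorem \ref{main} & any $m$ equations & $(p\,d^n\,m\,e)^{O(1)}$\\
\hline
\end{tabular}
\caption{Deterministic algorithms for zeta functions over a field with $p^e$ elements.}
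\label{comparison}
\end{table}

For $d\ge3$ the dependence on $d^n$ is optimal up to the constant in the exponent, since the zeta function of $\sum_ix_i^d=1$ has total degree at least $(d-1)^n$ when $p\nmid d$. We make no attempt to optimize that constant, and our algorithm uses exponential space. Theorem \ref{cpd} therefore improves on \cite{yang} \cite{yang2} only once $q$ exceeds some absolute constant.

The main idea is to avoid computing the cohomology of a singular object. We write an arbitrary exponential sum exactly in terms of one-parameter families whose members are all nondegenerate, and then add up each family with a trace formula in one variable. Section \ref{reduction} reduces both theorems to exponential sums, and Section \ref{sums} computes those sums.

Several of our tools are borrowed. The $p$-adic framework is that of Dwork \cite{dwork62} and Adolphson and Sperber \cite{as}. Recovering Frobenius from a differential equation is Lauder's method \cite{lauder-def} \cite{lauder-many}, and he has also combined it with one-parameter fibrations \cite{lauder-rec}. Our initial condition for that equation is modeled on hypergeometric series with values in Stanley--Reisner rings \cite{stienstra} and on Frobenius structures of hypergeometric equations \cite{kedlaya}.

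\subsection{Notation}
\label{notation}
\begin{itemize}
\item Indices start at 0, $\N$ contains 0, and $[N]:=\{0,\dots,N-1\}$. For a vector $v$, $|v|$ is the sum of its entries and $z^v:=\prod_iz_i^{v_i}$.

\item $\F$ is given by an irreducible polynomial over $\F_p$. Time is measured in bit operations.

\item $\Q_q$ is the unramified extension of $\Q_p$ of degree $e$, and $K:=\Q_q(\pi)$ with $\pi^{p-1}=-p$.
\begin{itemize}
\item $\ord$ is the valuation with $\ord p=1$. For a polynomial, vector or matrix it denotes the minimum over the coefficients. \textit{Integral} means $\ord\ge0$, and \textit{precision $\lambda$} means that the error has $\ord\ge\lambda$.
\item $\hat a$ is the Teichm\"uller lift of $a\in\F$. The automorphism $\sigma$ of $K$ fixes $\pi$ and sends each $\hat a$ to $\hat a^p$.
\item Ring operations on integral elements, Teichm\"uller lifts, and $\sigma$ take $(pe\lambda)^{O(1)}$ time at precision $\lambda$.
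\end{itemize}

\item $\theta(X):=\exp(\pi(X-X^p))=\sum_k\theta_kX^k$ is Dwork's splitting function. We use two standard facts \cite{dwork62}:
\begin{itemize}
\item $\ord\theta_k\ge k(p-1)/p^2$;
\item $\chi(a):=\prod_{i\in[e]}\theta(\hat a^{p^i})$ is a nontrivial additive character of $\F$.
\end{itemize}

\item For a polynomial $G$ over $\F$ in $N$ variables, $S(G):=\sum_{z\in(\F^\times)^N}\chi(G(z))$.
\end{itemize}

\section{Proof of the main theorems}
\label{reduction}
Both theorems rest on the following lemma, which we prove in Section \ref{sums}.

\begin{lemma}
\label{sum}
There is an absolute constant $C_0\ge3$ such that (s.t.) the following holds. Let $N\ge1$ and $\delta\ge2$, with $p\nmid\delta$ and $q\ge\delta^{C_0N}$. Given $G\in\F[z_0,\dots,z_{N-1}]$ of degree $<\delta$ with $G(0)=0$, and an integer $\lambda\ge1$, we can deterministically compute $S(G)$ to precision $\lambda$ in $(p\,\delta^Ne\lambda)^{O(1)}$ time.
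\end{lemma}

We also need three known facts.
\begin{itemize}
\item $Z(V,T)$ has total degree at most $(4d+9)^{n+m}$ \cite{bombieri}.
\item The dimension of a nonempty variety is the largest $k$ s.t. its zeta function has a pole at $q^{-k}$. This follows from the Lang--Weil estimate \cite{langweil}: a $k$-dimensional variety has $c_rq^{rk}+O(q^{r(k-1/2)})$ points over $\F_{q^r}$, where $c_r$ counts the $k$-dimensional geometric components defined over that field.
\item The field $\F_{q^r}$, with an embedding of $\F$, can be constructed deterministically in $(per)^{O(1)}$ time \cite{shoup} \cite{berlekamp}.
\end{itemize}

Let $B_0:=(4d+9)^{2n+2}$. Call $q$ \textit{large} if $q\ge md^n$ and $q\ge(d+3)^{C_0(2n+2)}$. We prove Theorem \ref{main} in three cases.

\medskip
\noindent\textbf{If $q$ is large and there are at most $n+2$ equations}: orthogonality of characters gives
\[q^m|V(\F)|=\sum_{x\in\F^n,\ y\in\F^m}\chi\paren{\sum_iy_if_i(x)}.\]
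Group the terms by the set of nonzero coordinates of $(x,y)$. The empty set contributes 1. Every other set contributes a sum covered by Lemma \ref{sum}, with $N\le2n+2$ and with $\delta\in\{d+2,d+3\}$ prime to $p$. The left side is an integer between 0 and $q^{n+m}$, so precision $e(n+m)+1$ determines it.

Repeating this over $\F_{q^r}$ for $1\le r\le2B_0$ gives enough coefficients of $Z(V,T)$ to recover it by linear algebra.

\medskip
\noindent\textbf{If $q$ is large and $m$ is arbitrary}: as in \cite{crw}, we replace the system by $n+1$ equations. Starting with $V_0$ equal to affine space, we build $V_{j+1}\supseteq V$ by adding one equation $\sum_is^if_i=0$ to $V_j$, with $s\in\F$, while maintaining $\dim(V_j\setminus V)\le n-j$. Then $V_{n+1}=V$ as sets.

For $j\le n$, B\'ezout's inequality shows that $V_j$ has at most $d^n$ geometric components. On a component not contained in $V$, the new equation vanishes identically for at most $m-1$ values of $s$. So any $md^n$ values of $s$ include one that maintains the invariant.

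To test a candidate, we find the dimension of $V_{j+1}\setminus\{f_i=0\}$ for every $i$. The zeta function of this set is the quotient of the zeta functions of two systems with at most $n+2$ equations, so the first case applies. It equals 1 exactly when the set is empty.

\medskip
\noindent\textbf{If $q$ is not large}: we first note that $Z(V,T)$ has total degree at most $B_0$ regardless of $m$. Indeed, for a sufficiently big prime $r$, the set $V$ is cut out by $n+1$ equations over $\F_{q^r}$, and the distinct zeros and poles of $Z(V,T)$ have distinct $r$-th powers. Passing to $\F_{q^r}$ therefore preserves the total degree.

It follows that the sequence $|V(\F_{q^r})|$ obeys a linear recurrence of order at most $B_0$ whose characteristic roots are nonzero. We compute its first $2B_0$ terms for which $q^r$ is large, solve for the minimal recurrence, and run that recurrence backwards to $r=1$. This gives $|V(\F)|$ and $Z(V,T)$, and proves Theorem \ref{main}.

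\medskip
For Theorem \ref{cpd}, we use the preprocessing of \cite[Section 2]{yang}. In polynomial time it either rules out a rank-$R$ CPD, or returns a core with all side lengths $\le R$. The core has a rank-$R$ CPD if and only if $\T$ does, and a CPD of the core can be converted into one of $\T$ in polynomial time.

The CPD equations of the core are at most $R^3$ cubics in at most $3R^2$ unknowns, so Theorem \ref{main} counts their solutions in $2^{O(R^2)}(pe)^{O(1)}$ time. To construct a solution, we fix the unknowns one at a time, trying all $q$ values and keeping one for which the count stays positive. This proves Theorem \ref{cpd}.

\section{Computing exponential sums}
\label{sums}
We now prove Lemma \ref{sum}. In this section a quantity is \textit{small} if it is at most $(p\,\delta^Ne\lambda)^{O(1)}$. All implied constants are absolute, so the algorithm may use these bounds.

\subsection{One-parameter families}
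\label{families}
For $k\in[N]$ and an indeterminate $t$, let
\[g_k(z):=\sum_{i\in[N]}t^{\delta(i-k)^2}z_i^\delta.\]
The coefficient matrix of these forms is the identity at $t=0$, so its determinant is nonzero modulo $p$. For each nonempty $J\subseteq[N]$, Lemma \ref{basis} below gives another polynomial $\Delta(t)$ that is nonzero modulo $p$ and independent of $G$. The degrees of all these polynomials add up to $\delta^{O(N)}$. If $C_0$ is big enough, we can therefore find by trial some $\tau\in\F^\times$ that is a root of none of them.

At $t=\tau$ the forms $g_k$ have no common zero in $(\F^\times)^N$. Hence $\sum_{w\in\F^N}\chi\paren{\sum_kw_kg_k(z)}=0$ for every such $z$. Multiplying by $\chi(G(z))$, summing over $z$, and grouping by the support of $w$ gives
\begin{equation}
\label{identity}
S(G)=-\sum_{\emptyset\ne J\subseteq[N]}\ \sum_{w\in(\F^\times)^J}\ \sum_{z\in(\F^\times)^N}\chi\paren{G(z)+\sum_{k\in J}w_kg_k(z)}.
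\end{equation}

From now on we fix $J$ and let $k_0:=\min J$. We factor the multiplier of $g_{k_0}$ out of all the multipliers and treat it as a parameter $\eps$. Explicitly, let $H:=\delta N^2$, let $\hat G$ be the coefficientwise Teichm\"uller lift of $\tau^{-H}G$, and define
\[W:=t^H\hat G(z)+\eps\sum_{k\in J}w_kg_k(z),\qquad\textrm{where } w_{k_0}:=1.\]
This is a polynomial in the $M:=N+|J|-1$ variables $\xi:=(z,(w_k)_{k\in J\setminus\{k_0\}})$, with parameters $t$ and $\eps$.

Let $W_\eta\in\F[\xi]$ be its reduction at $t=\tau$ and $\eps=\eta$. The $J$-th term of \eqref{identity} equals $\sum_{\eta\in\F^\times}S(W_\eta)$, so it suffices to compute this sum in small time. The possible singularities of $G$ will play no role, because $G$ has lower degree in $z$ than the rest of $W$ and $\eps$ is never zero.

\subsection{Reduction to finitely many monomials}
\label{monomials}
The exponents of $\xi$ that occur in $W$ lie in the monoid
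\[U:=\{(v,s)\in\N^N\times\N^{J\setminus\{k_0\}}:\ \delta|s|\le|v|\},\]
which we grade by $\deg(v,s):=|v|$. At most $\binom{3\delta M+N}{N}\binom{3M+N}{N}=\delta^{O(N)}$ of its elements have degree $\le3\delta M$.

A \textit{cell} is a pair $c=(i,k)\in[N]\times J$, and $a_c\in U$ denotes the exponent of $z_i^\delta w_k$. A \textit{chain} is a set of cells that is totally ordered coordinatewise. A maximal chain has $M$ cells and forms a spanning tree of the complete bipartite graph on $[N]$ and $J$. Its vectors $a_c$ therefore have determinant $\pm\delta^N$, which is nonzero modulo $p$.

Writing $u=(v,s)\in U$ as $\sum_c\mu_ca_c$ with real $\mu_c\ge0$ amounts to choosing a nonnegative matrix $\mu$ with row sums $v_i/\delta$ and column sums $s_k$, where $s_{k_0}:=|v|/\delta-|s|$. Exactly one such matrix is supported on a chain. Indeed, its top left entry must be the smaller of the first row sum and the first column sum, and then we can delete an exhausted row or column and continue. Call this matrix $\mu(u)$. Its entries lie in $\frac1\delta\Z$. Define
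\[h(u):=\delta\sum_{(i,k)}\mu_{(i,k)}(u)\,(i-k)^2,\qquad X_u:=t^{h(u)}\xi^u,\qquad Y_c:=X_{a_c}.\]
Then $h(u)$ is an integer between $0$ and $N^2\deg u$, and $h(pu)=ph(u)$.

If $i<i'$ and $k<k'$, moving mass from the cells $(i,k'),(i',k)$ to the cells $(i,k),(i',k')$ strictly lowers $\sum\mu_{(i,k)}(i-k)^2$. So $\mu(u)$ is the unique minimizer of this cost, and
\begin{equation}
\label{product}
X_uX_{u'}=t^aX_{u+u'}\textrm{ for some }a\in\N,\qquad a=0\iff\mu(u)+\mu(u')\textrm{ is supported on a chain}.
\end{equation}
Thus $\cR:=\bigoplus_{u\in U}\Z[t]X_u$ is a graded ring. We have
\[W=t^H\hat G+\eps\sum_cY_c.\]
By the choice of $H$, the term $t^H\hat G$ is a combination of $X_u$ with $1\le\deg u<\delta$ whose coefficients are integral polynomials divisible by $t$.

For $j\in[M]$, let $\partial_j:=\xi_j\frac{\partial}{\partial\xi_j}$ and $\ell_j:=\partial_j\sum_cY_c$. Each $\ell_j$ is homogeneous of degree $\delta$. The following nondegeneracy statement is proven in Appendix \ref{basis-proof}.

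\begin{lemma}
\label{basis}
In small time we can compute a set $\cB\subset U$ of elements of degree $<2\delta M$, and a polynomial $\Delta\in\Z[t]$ of degree $\delta^{O(N)}$ with $p\nmid\Delta(0)$, s.t. the elements $\ell^\beta X_b$ with $\beta\in\N^M$ and $b\in\cB$ form a basis of $\cR[\Delta^{-1}]$ over $\Z[t,\Delta^{-1}]$.
\end{lemma}

Let $\Lambda:=K[t,\Delta^{-1},\eps^{\pm1}]$, with $\ord$ extended by $\ord\Delta^{-1}=0$, and let $\cR_\Lambda:=\bigoplus_u\Lambda X_u$. With $\partial_t:=t\frac{\partial}{\partial t}$, define commuting operators on $\cR_\Lambda$ by
\[\nabla_j:=\partial_j+\pi(\partial_jW),\qquad\nabla_t:=\partial_t+\pi(\partial_tW).\]
The notation $\nabla^\beta$ refers only to the operators $\nabla_j$ with $j\in[M]$. Set
\[(\kappa,\nu):=\begin{cases}(1/(p-1),\ 1)&p\textrm{ odd}\\(1/4,\ 4)&p=2.\end{cases}\]
For every $p$ we have
\begin{equation}
\label{kappa}
\frac{p-1}{p^2}\le\kappa\le\ord\pi,\qquad\frac{p-1}p-\kappa\ge\frac16.
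\end{equation}

\begin{lemma}
\label{reduce}
The elements $(\nabla/\nu)^\beta X_b$ with $\beta\in\N^M$ and $b\in\cB$ form a $\Lambda$-basis of $\cR_\Lambda$. Let $\rho:\cR_\Lambda\to\Lambda^\cB$ extract the coordinates with $\beta=0$, so that $\ker\rho=\sum_j\nabla_j\cR_\Lambda$. Then for every $u\in U$:
\begin{enumerate}[(a)]
\item all coordinates of $X_u$ in this basis have $\ord\ge-\kappa\deg u/\delta-5M$;
\item the entries of $\Delta^{\deg u+1}\rho(X_u)$ are polynomials in $t,\eps^{-1}$ of degree $\le\delta^{O(N)}(\deg u+1)^2$;
\item if $\deg u\le3\delta M$, then $\rho(X_u)$ can be computed to any small precision in small time.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{reduce-proof}.

Let $\Omega$ be the $\cB\times\cB$ matrix with columns $\rho(\nabla_tX_b)$. By Lemma \ref{reduce} we can compute it, and $\ord\Omega\ge-7M$. Since $\nabla_t$ preserves $\ker\rho$, the Leibniz rule gives
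\begin{equation}
\label{connection}
\rho\circ\nabla_t=(\partial_t+\Omega)\circ\rho.
\end{equation}

\subsection{The Frobenius matrix}
Let $\hat\Lambda$ be the completion of $\Lambda$ w.r.t. $\ord$. We extend $\sigma$ to $\hat\Lambda$ by $t\mapsto t^p$ and $\eps\mapsto\eps^p$, which is possible because $\Delta(t^p)\equiv\Delta(t)^p\pmod p$.

An element of $\hat\Lambda$ can be expanded as a power series in $t$, since $\Delta(0)$ is a $p$-adic unit. It can also be evaluated at $(t,\eps)=(\hat\tau,\hat\eta)$ for any $\eta\in\F^\times$. Both operations commute with $\sigma$, and neither lowers $\ord$.

A prime will denote the result of applying $\sigma$ to coefficients while fixing $\xi$. Thus $X'_u=t^{ph(u)}\xi^u$, the operators $\nabla'_j,\nabla'_t$ are defined with $W'$ in place of $W$, and $\rho'$ is the $\hat\Lambda$-linear map with $\rho'(X'_u)=\sigma(\rho(X_u))$.

Let $\psi$ send $\sum_uc_u\xi^u$ to $\sum_uc_{pu}\xi^u$, so that $\psi(X_{pu})=X'_u$. Let $F$ be the product of the values of $\theta$ at the individual terms of $W$. Then $F=\exp(\pi W(\xi)-\pi W'(\xi^p))$. Dwork's operator is
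\begin{equation}
\label{alpha}
\alpha(\phi):=\psi(F\phi)=\exp(-\pi W')\,\psi\paren{\exp(\pi W)\,\phi},
\end{equation}
where the second equality holds in formal power series in $\xi$.

Write $FX_b=\sum_uF_{b,u}X_u$. Every term of $W$ has degree between 1 and $\delta$, so $F_{b,u}$ is a polynomial of degree $\le H\deg u$ in each of $t$ and $\eps$, and
\[\ord F_{b,u}\ge\frac{p-1}{p^2}\cdot\frac{\deg u-\deg b}{\delta}.\]
The \textit{Frobenius matrix} $\Phi$ is the $\cB\times\cB$ matrix whose $b$-th column is
\begin{equation}
\label{Phi}
\rho'(\alpha(X_b))=\sum_{u\in U}F_{b,pu}\,\sigma(\rho(X_u)).
\end{equation}
By Lemma \ref{reduce}(a) and \eqref{kappa},
\begin{equation}
\label{decay}
\ord\paren{F_{b,pu}\,\sigma(\rho(X_u))}\ge\frac{\deg u}{6\delta}-6M.
\end{equation}
Hence the series converges in $\hat\Lambda^\cB$, and $\ord\Phi\ge-6M$.

\begin{lemma}
\label{ode}
We have $\rho'\circ\alpha=\Phi\circ\rho$ on $\cR_\Lambda$, and
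\begin{equation}
\label{ode-eq}
\partial_t\Phi+p\,\sigma(\Omega)\,\Phi=\Phi\,\Omega.
\end{equation}
\end{lemma}
\begin{proof}
The estimate on $F$ shows that $\alpha$ maps $\cR_\Lambda$ into the space of series $\sum_uc_uX'_u$ with $c_u\in\hat\Lambda$ and $\ord c_u-\kappa\deg u/\delta\to\infty$. Norm this space by the minimum of those quantities. Then $\rho'$, $\nabla'_j$ and $\nabla'_t$ are continuous on it, and finite sums are dense.

Applying $\sigma$ to $\rho\nabla_j=0$ and to \eqref{connection}, and using $\partial_t\sigma=p\sigma\partial_t$, gives
\[\rho'\nabla'_j=0,\qquad\rho'\nabla'_t=(\partial_t+p\,\sigma(\Omega))\rho'\]
on finite sums, and hence on the whole space.

By \eqref{alpha}, $\alpha\nabla_j=p\nabla'_j\alpha$ and $\alpha\nabla_t=\nabla'_t\alpha$. The first relation shows that $\rho'\alpha$ vanishes on $\ker\rho$, so $\rho'\alpha=\Phi\rho$. Evaluating the second relation at $X_b$ and applying $\rho'$ gives the $b$-th column of \eqref{ode-eq}.
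\end{proof}

The matrix $\Phi$ determines every sum in our family, as we prove in Appendix \ref{trace-proof}:

\begin{lemma}
\label{trace}
For $\eta\in\F^\times$ and $P:=\Phi(\hat\tau,\hat\eta)$, we have $S(W_\eta)=(-1)^M\Tr\paren{\sigma^{e-1}(P)\cdots\sigma(P)P}$.
\end{lemma}

\subsection{Computing the Frobenius matrix}
We cannot afford to sum \eqref{Phi} directly, because the number of relevant terms grows like the $M$-th power of the precision. Instead we expand $\Phi=\sum_k\Phi_kt^k$ and $\Omega=\sum_k\Omega_kt^k$. We compute $\Phi_0$ from a product formula and the other $\Phi_k$ from \eqref{ode-eq}.

\subsubsection{The initial value}
\begin{lemma}
\label{initial}
The matrix $\Omega_0$ is nilpotent. For any small $\lambda'$, we can compute in small time a matrix of Laurent polynomials in $\eps$, of small degree, that equals $\Phi_0$ to precision $\lambda'$.
\end{lemma}
\begin{proof}
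We work in $\cR_\Lambda/t\cR_\Lambda$, which has basis $(X_u)_{u\in U}$ over $K[\eps^{\pm1}]$. Here $W=\eps\sum_cY_c$. By \eqref{product}, $X_uX_{u'}$ is $X_{u+u'}$ when $\mu(u)+\mu(u')=\mu(u+u')$ and is $0$ otherwise. So for each cell $c$, the map $X_u\mapsto\mu_c(u)X_u$ is a derivation that kills $Y_{c'}$ for all $c'\ne c$. It follows that the operators
\[D_c(X_u):=\mu_c(u)X_u+\pi\eps Y_cX_u\]
commute with each other. Moreover
\[\nabla_j=\sum_c(a_c)_jD_c,\qquad\nabla_t=\sum_ch(a_c)D_c.\]
Each $D_c$ therefore preserves $\ker\rho$ and induces a $\cB\times\cB$ matrix $\bar D_c$. We can compute these commuting matrices by Lemma \ref{reduce}(c), and $\Omega_0=\sum_ch(a_c)\bar D_c$.

\medskip
\noindent\textbf{Nilpotence}: over an algebraic closure of $K(\eps)$, take a common left eigenvector of the $\bar D_c$, with eigenvalues $d_c$. Composing it with $\rho$ gives a nonzero functional $\zeta$ with $\zeta D_c=d_c\zeta$. Since $\zeta\nabla_j=0$ for all $j$, we have $\sum_cd_ca_c=0$.

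Among all $u$ with $\zeta(X_u)\ne0$, choose one for which $\mu(u)$ has the largest support. If $c$ is outside this support, then $Y_cX_u$ is zero or has larger support, so $d_c\zeta(X_u)=\pi\eps\zeta(Y_cX_u)=0$. Thus $(d_c)_c$ is supported on a chain. The vectors $a_c$ in a chain are linearly independent, so all $d_c$ are zero. Hence every $\bar D_c$ is nilpotent, and so is $\Omega_0$.

\medskip
\noindent\textbf{Product formula}: fix $b\in\cB$. Define $\iota_c\in[p]$ by $\delta(\mu_c(b)+\iota_c)\equiv0\pmod p$, and let $b^*:=(b+\sum_c\iota_ca_c)/p$. Because $p\nmid\delta$, the vector $b^*$ has integer entries. So $b^*\in U$, and $\mu(b^*)=(\mu(b)+\iota)/p$ has the same support as $\mu(b)$.

An element $u\in U$ is divisible by $p$ exactly when all the integers $\delta\mu_c(u)$ are. So a nonzero product $X_b\prod_cY_c^{k_c}$ survives $\psi$ exactly when $k_c=\iota_c+p\gamma_c$ with all $\gamma_c\in\N$. Its image is then $X'_{b^*}\prod_c(Y'_c)^{\gamma_c}$, and the two products vanish for the same $\gamma$. Since $F=\prod_c\theta(\eps Y_c)$ here,
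\[\alpha(X_b)=\sum_\gamma\ \prod_c\paren{\theta_{\iota_c+p\gamma_c}\,\eps^{\iota_c}\,(\eps^pY'_c)^{\gamma_c}}X'_{b^*}.\]
Repeated use of $\pi\eps Y_cX_u=(D_c-\mu_c(u))X_u$ gives
\[\prod_c(\pi\eps Y_c)^{\gamma_c}X_{b^*}=\prod_c\prod_{l\in[\gamma_c]}\paren{D_c-\mu_c(b^*)-l}X_{b^*}.\]

Now let $L:=6\delta(\lambda'+6M)$. Distinct $\gamma$ with nonzero products give distinct terms of \eqref{Phi}, and by \eqref{decay} we may discard those with some $\gamma_c\ge L$. What remains factors over the cells. To precision $\lambda'$, the $b$-th column of $\Phi_0$ is
\[\prod_c\paren{\eps^{\iota_c}\sum_{k\in[L]}\theta_{\iota_c+pk}\,\pi^{-k}\prod_{l\in[k]}\paren{\sigma(\bar D_c)-\mu_c(b^*)-l}}\ \sigma\paren{\rho(X_{b^*})|_{t=0}}.\]

We have $\deg b^*\le(2\delta M+(p-1)\delta M)/p\le2\delta M$, so Lemma \ref{reduce}(c) supplies the vector on the right. The rest is a product of at most $N^2$ matrix polynomials of degree $<L$. The matrices have small degree in $\eps^{\pm1}$ and $\ord\ge-7M$. Thus the degrees, the loss of precision, and the running time are all small.
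\end{proof}

\subsubsection{From \texorpdfstring{$t=0$ to $t=\hat\tau$}{t=0 to t=tau}}
\label{continuation}
Let $\lambda_1:=\lambda+6Me$ and $L_1:=6\delta(\lambda_1+6M)$. By \eqref{decay}, only terms with $\deg u<L_1$ affect $\Phi$ at precision $\lambda_1$. By Lemma \ref{reduce}(b), there is a small $E$ s.t., to this precision,
\begin{equation}
\label{polynomial}
\Delta(t^p)^{L_1}\Phi\textrm{ is a polynomial in }t,\eps^{\pm1}\textrm{ with all exponents of absolute value}<E.
\end{equation}
This polynomial is determined by $\Phi_0,\dots,\Phi_{E-1}$.

For $k\ge1$, the coefficient of $t^k$ in \eqref{ode-eq} reads
\[(k+\mathcal N)\Phi_k=\sum_{1\le l\le k}\Phi_{k-l}\Omega_l-p\sum_{1\le l\le k/p}\sigma(\Omega_l)\Phi_{k-pl},\qquad\mathcal N(P):=p\,\sigma(\Omega_0)P-P\Omega_0.\]
By Lemma \ref{initial}, $\mathcal N^{2|\cB|}=0$. So
\[(k+\mathcal N)^{-1}=\sum_{l\in[2|\cB|]}k^{-l-1}(-\mathcal N)^l,\]
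and we can solve for the $\Phi_k$ in order.

For $k<E$, each step lowers the valuation of the accumulated error by at most $2|\cB|(7M+\log_2E)$. It also increases the degree in $\eps^{\pm1}$ by at most a small additive amount. It therefore suffices to start with $\Phi_0$ and $\Omega$ at a small precision in order to obtain $\Phi_0,\dots,\Phi_{E-1}$ at precision $\lambda_1$, and this takes small time.

Multiplying $\sum_{k\in[E]}\Phi_kt^k$ by $\Delta(t^p)^{L_1}$ and truncating modulo $t^E$ gives the polynomial in \eqref{polynomial}. We substitute $t=\hat\tau$ and divide by the unit $\Delta(\hat\tau^p)^{L_1}$. The result is a matrix
\[\Psi=\sum_{|k|<E}\Psi_k\eps^k\]
that equals $\Phi(\hat\tau,\eps)$ to precision $\lambda_1$.

\subsection{Summation and time complexity}
It remains to sum over $\eta$ without enumerating $\F^\times$. Let $\Pi:=\sigma^{e-1}(\Psi)\cdots\sigma(\Psi)\Psi$, recalling that $\sigma(\eps)=\eps^p$. Since $\ord\Psi\ge-6M$, Lemma \ref{trace} gives, to precision $\lambda$,
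\[\sum_{\eta\in\F^\times}S(W_\eta)=(-1)^M\sum_{\eta\in\F^\times}\Tr\Pi(\hat\eta)=(-1)^M(q-1)\sum_{|k|\le E}\Tr\Pi_{(q-1)k}.\]
Here $\Pi_l$ is the coefficient of $\eps^l$, which vanishes for $|l|>E(q-1)$.

Let $Q$ be the block matrix with blocks $Q_{k,l}:=\Psi_{pk-l}$ for $|k|,|l|\le E$. It represents multiplication by $\Psi$ followed by the map $\sum_kc_k\eps^k\mapsto\sum_kc_{pk}\eps^k$, acting on vectors of Laurent polynomials with exponents in $[-E,E]$. This space is preserved because $2E/p\le E$. Composing $e$ such maps shows that $\sigma^{e-1}(Q)\cdots\sigma(Q)Q$ has blocks $\Pi_{qk-l}$. Therefore, to precision $\lambda$,
\[\sum_{\eta\in\F^\times}S(W_\eta)=(-1)^M(q-1)\Tr\paren{\sigma^{e-1}(Q)\cdots\sigma(Q)Q}.\]

The right side involves $e$ matrices of size $(2E+1)|\cB|$, so it can be evaluated in small time. Doing this for each of the $2^N-1$ sets $J$ in \eqref{identity} proves Lemma \ref{sum}.

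\section{Future directions}
Our results leave several questions open:
\begin{itemize}
\item Can rank-$R$ CPD be solved in $2^{O(R^2)}q^{O(1)}$ time while keeping the polynomial space bound of \cite{yang}?
\item Can a CPD be constructed deterministically within the time bound that Theorem \ref{cpd} gives for deciding its existence?
\item Can the dependence on $p$ in Theorem \ref{main} be lowered to Harvey's $p^{1/2+o(1)}$, with the exponent of $d^ne$ still absolute?
\end{itemize}

\newpage
\begin{appendices}
\section{}
\subsection{A monomial basis}
\label{basis-proof}
To prove Lemma \ref{basis}, we use two facts about a simplicial complex $\Gamma$ and its Stanley--Reisner ring $\F_p[\Gamma]$.
\begin{itemize}
\item The complex of chains in a finite distributive lattice is pure and shellable \cite{bjorner}.
\item Suppose $\Gamma$ is shellable with all facets of size $M$, and $M$ linear forms restrict to linearly independent forms on every facet. Then $\F_p[\Gamma]$ is free over the polynomial ring in those forms, with a basis of squarefree monomials \cite[Section III.2]{stanley}.
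\end{itemize}

Let $\bar\cR:=\cR/(p,t)$. Taking integer parts of $\mu(u)$ writes each $u\in U$ as $u_0+\sum_c\lfloor\mu_c(u)\rfloor a_c$, where $u_0\in U$ has all $\mu_c(u_0)<1$. By \eqref{product}, this gives a decomposition of modules over the polynomial ring in the $Y_c$:
\[\bar\cR=\bigoplus_{u_0}\F_p[\Gamma_{u_0}]\,X_{u_0}.\]
Here $\Gamma_{u_0}$ consists of the sets of cells whose union with the support of $\mu(u_0)$ is a chain.

The cells comparable with every element of that support form a sublattice of $[N]\times J$, and $\Gamma_{u_0}$ is its complex of chains. So $\Gamma_{u_0}$ is shellable. Its facets are maximal chains of $[N]\times J$, and on each of them the forms $\ell_j=\sum_c(a_c)_jY_c$ have determinant $\pm\delta^N\ne0$. Hence $\bar\cR$ is free over $\F_p[\ell_0,\dots,\ell_{M-1}]$, with a basis of elements $X_u$ that satisfy $\mu_c(u)<2$ for all $c$. These have degree $<2\delta M$.

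By the graded Nakayama lemma, any set of elements $X_b$ that gives an $\F_p$-basis of $\bar\cR/(\ell_0,\dots,\ell_{M-1})$ is also a basis of this free module. We find such a set $\cB$ by row reduction in degrees $<2\delta M$.

Let $T_k$ be the matrix over $\Z[t]$ that expresses the elements $\ell^\beta X_b$ of degree $k$ in terms of the $X_u$ of degree $k$. It is square and invertible modulo $(p,t)$. For $k\le3\delta M$, its size and the degrees and bit lengths of its entries are $\delta^{O(N)}$. Set
\[\Delta:=\prod_{0\le k\le3\delta M}\det T_k.\]

We claim that every $u\in U$ admits an identity
\begin{equation}
\label{division}
\Delta X_u=\sum_{b\in\cB,\ \deg b=\deg u}c_bX_b+\sum_j\ell_j\phi_j,
\end{equation}
where $c_b\in\Z[t]$, each $\phi_j\in\cR$ is homogeneous of degree $\deg u-\delta$, and all coefficients have $t$-degree $\le\delta^{O(N)}+N^2\deg u$.

For $\deg u\le3\delta M$, we read it off the adjugate of $T_{\deg u}$. For larger degrees, some $\mu_c(u)$ is at least 1, so $X_u=Y_cX_{u-a_c}$. We remove such factors until the degree first drops to at most $3\delta M$. It is then still at least $2\delta M$, so the identity for the remaining monomial has no terms $c_bX_b$. Multiplying that identity by the removed factors gives \eqref{division}, and raises the $t$-degrees by at most $N^2\deg u$.

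By \eqref{division} and induction, the elements $\ell^\beta X_b$ span every graded piece of $\cR[\Delta^{-1}]$. Their number in each degree equals the rank of that piece, so they form a basis.

\subsection{Valuations of reduced monomials}
\label{reduce-proof}
We now prove Lemma \ref{reduce}. The operator $\nabla_j-\pi\eps\ell_j$ raises degrees by less than $\delta$. So $\nabla^\beta X_b$ equals $(\pi\eps)^{|\beta|}\ell^\beta X_b$ plus terms of lower degree, and Lemma \ref{basis} shows that these elements form a basis.

By the definition of $\nabla_j$,
\begin{equation}
\label{step}
\ell_j\phi=\frac{\nabla_j\phi-\partial_j\phi}{\pi\eps}-\frac{t^H(\partial_j\hat G)\,\phi}{\eps}.
\end{equation}
Substitute this into \eqref{division} and apply $\rho$. This expresses $\Delta\rho(X_u)$ through the $c_b$ and through vectors $\rho(X_{u'})$ with $\deg u'<\deg u$. The coefficients are polynomials in $t,\eps^{-1}$ of degree $\le\delta^{O(N)}(\deg u+1)$, so induction gives (b). Up to degree $3\delta M$, the recursion involves $\delta^{O(N)}$ monomials and loses at most one digit of precision per level, which gives (c).

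For (a), let $\omega(\phi)$ be the least valuation of a coordinate of $\phi$ in the basis $(\nabla/\nu)^\beta X_b$. Applying an integral polynomial in the operators $\nabla_j/\nu$ does not lower $\omega$. In \eqref{step}, division by $\pi$ affects only $\nabla_j\phi$ and $\partial_j\phi$, where $\phi$ has degree $\deg u-\delta$. The last term is an integral combination of monomials of degree $<\deg u$. By induction,
\begin{equation}
\label{naive}
\omega(X_u)\ge-\frac{\deg u}{\delta(p-1)}.
\end{equation}
This proves (a) for odd $p$.

For $p=2$ we need a sharper step. Let $\Sigma$ be the substitution $\xi_j\mapsto(1+y)\xi_j$, for a new indeterminate $y$. Conjugating the identity $\sum_k\binom{\partial_j}{k}y^k=\Sigma$ by $\exp(\pi W)$ gives
\[\binom{\nabla_j}{4}\phi=\sum_{l=0}^4\frac{\pi^l}{l!}\cdot\paren{\textrm{coefficient of }y^4\textrm{ in }(\Sigma W-W)^l\,\Sigma\phi}.\]
The term with $l=0$ is $\binom{\partial_j}4\phi$, and the term with $l=4$ is $\frac{\pi^4}{24}(\partial_jW)^4\phi$. The $l$-th term raises degrees by at most $l\delta$, and $\ord(\pi^l/l!)$ equals $1,1,2,1$ for $l=1,2,3,4$. So if $\phi$ is a homogeneous integral combination of the $X_u$, then
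\begin{equation}
\label{step2}
\ell_j^4\phi=\frac{24}{\pi^4\eps^4}\paren{\binom{\nabla_j}4\phi-\binom{\partial_j}4\phi}+\phi_1,
\end{equation}
where $\phi_1$ is an integral combination of monomials of degree $<\deg\phi+4\delta$. The scalar in front has valuation $-1$. The operator $\binom{\nabla_j}4$ does not lower $\omega$, because
\[\binom{4s}4=\frac{s(4s-1)(2s-1)(4s-3)}3\in\Z_2[s].\]

We now show $\omega(X_u)\ge-\deg u/(4\delta)-5M$ by induction. For $\deg u<5\delta M$ this follows from \eqref{naive}. Otherwise, Lemma \ref{basis} writes $X_u$ as an integral combination of elements $\ell^\beta X_b$ with $|\beta|>3M$. Each has some $\beta_j\ge4$, so \eqref{step2} applies to it. That step loses one unit of valuation only where it lowers the degree by $4\delta$, which completes the induction.

\subsection{The trace formula}
\label{trace-proof}
To prove Lemma \ref{trace}, specialize $(t,\eps)=(\hat\tau,\hat\eta)$, so that each $X_u$ is a unit times $\xi^u$. We use Serre's theory of completely continuous operators \cite{serre}, extending $K$ where needed to normalize bases. The trace of such an operator is the sum of its diagonal entries in an orthonormal basis. Also $\Tr(\phi_0\phi_1)=\Tr(\phi_1\phi_0)$ when one map is completely continuous and the other is continuous.

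Let $\cL$ be the Banach space of series $\sum_{u\in U}c_u\xi^u$ with $\ord c_u-\kappa\deg u/\delta\to\infty$, normed by the minimum of these quantities. By \eqref{kappa}, each $\nabla_j$ has norm at most 1 on $\cL$.

For $i\in[e]$, let $\alpha_i(\phi):=\psi(\sigma^i(F)\phi)$. In the normalized monomial basis, its matrix entry from $u'$ to $u$ has valuation at least
\[\frac{p-1}{p^2}\cdot\frac{p\deg u-\deg u'}\delta+\kappa\,\frac{\deg u'-\deg u}\delta\ \ge\ \frac{\deg u}{6\delta}.\]
So $\alpha_i$ is completely continuous on $\cL$.

The composite $\alpha_*:=\alpha_{e-1}\cdots\alpha_0$ sends $\phi$ to $\psi^e(F_*\phi)$, where $F_*(\xi):=\prod_{i\in[e]}\sigma^i(F)(\xi^{p^i})$. Its trace is the sum over $u\in U$ of the coefficients of $\xi^{(q-1)u}$ in $F_*$. The value of $F_*$ at the Teichm\"uller lift of $a\in(\F^\times)^M$ is $\chi(W_\eta(a))$. Summing over $a$ gives Dwork's formula
\begin{equation}
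\label{dwork}
S(W_\eta)=(q-1)^M\Tr\alpha_*.
\end{equation}

Let $P_*:=\sigma^{e-1}(P)\cdots\sigma(P)P$. By Lemma \ref{reduce}(a), $\rho$ and its conjugates under $\sigma$ extend continuously to $\cL$. Compose the conjugates of the relations $\rho'\alpha=P\rho$ and $\alpha\nabla_j=p\nabla'_j\alpha$. Since $\sigma^e$ is the identity on $K$, we obtain
\[\rho\,\alpha_*=P_*\,\rho,\qquad\alpha_*\nabla_j=q\nabla_j\alpha_*.\]

Let $\cM$ be the Banach space with orthonormal basis $(\mathbf e_{\beta,b})$, indexed by $\N^M\times\cB$. We define two maps.
\begin{itemize}
\item The map $\phi_0:\cL\to\cM$ sends $(\nabla/\nu)^\beta X_b$ to $\mathbf e_{\beta,b}$. It extends continuously from polynomials to $\cL$ by Lemma \ref{reduce}(a).
\item The map $\phi_1:\cM\to\cL$ sends $\mathbf e_{\beta,b}$ to $(q/\nu)^{|\beta|}\nabla^\beta\alpha_*(X_b)$. Since $q\ge8$, we have $\ord(q/\nu)>0$. So these images tend to 0, and $\phi_1$ is completely continuous.
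\end{itemize}

We have $\phi_1\phi_0=\alpha_*$ on polynomials, and hence on $\cL$. In the other order, $\phi_0$ turns the operator $(\nabla/\nu)^\beta$ into the shift of the first index by $\beta$. So the coefficient of $\mathbf e_{\beta,b}$ in $\phi_0\phi_1(\mathbf e_{\beta,b})$ is
\[q^{|\beta|}\,\rho(\alpha_*(X_b))_b=q^{|\beta|}(P_*)_{b,b}.\]
Therefore
\[\Tr\alpha_*=\sum_{\beta\in\N^M}q^{|\beta|}\Tr P_*=(1-q)^{-M}\Tr P_*.\]
Substituting this into \eqref{dwork} gives $S(W_\eta)=(-1)^M\Tr P_*$, as claimed.

\end{appendices}

\end{document}
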